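# A Graphical Criterion for Identifying Effective Connectivity in Functional MRI Under Arbitrary Regional Hemodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic causal modeling (DCM) infers directed connections among brain regions from functional MRI (fMRI), which records each region through a hemodynamic response function (HRF). The identifiability theory of Canonical DCM takes this function to be known and common to all regions. We ask what remains identifiable when every region has its own, entirely unknown HRF. For a strongly connected network with at least one modulated connection, we prove that connectivity is generically identifiable, up to the units of each region, if and only if every region receives a driving input or a modulated connection. When the criterion fails, we find all competing models and compute their dimension from the graph. For general networks, we give necessary and sufficient conditions for generic local identifiability. The strongly connected criterion persists under unknown analytic nonlinear hemodynamics if no stimulus both drives and modulates. It also governs a single sampled run, with as few as $m+1$ blocks for $m$ stimuli, if the HRFs lie in a Laguerre space of fixed dimension.

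**Keywords:** dynamic causal modeling, hemodynamic variability, identifiability, bilinear system, blind deconvolution

## 1 Introduction

When a dynamical network is measured through slow sensors, a lag between two recordings may come from the network or from the sensors. This problem is acute in fMRI. The blood-oxygen-level-dependent (BOLD) signal of a region is a filtered version of its neural activity, and the filter, the HRF, varies across regions and subjects [1]. Such variation can mislead analyses based on temporal precedence [2]. DCM [3] addresses it by joining a bilinear neural differential equation to a parametric hemodynamic model, but connectivity estimates are sensitive to how the response is modeled [4].

Identifiability of DCM has been examined numerically by profile likelihood [5]. Fales, Song and Lazar [6] recently proved sufficient conditions for Canonical DCM (CDCM), in which all regions share the canonical HRF. Their proof recovers the neural trajectory by inverting this known convolution, and they study other observation models by simulation. Bae et al [7] allow regional HRFs, but their identifiability theorem assumes that the neural trajectory can be recovered consistently. These results leave open which conclusions of a DCM analysis depend on the hemodynamic assumption.

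System identification offers several related results. Minimal bilinear systems with the same input-output map differ by a change of coordinates [8], and pulses of varying width suffice to distinguish generic bilinear systems [9]. In DCM, however, the coordinates are the brain regions and must themselves be identified. Conditions for reconstructing linear networks are available when nodes are measured without unknown filtering [10, 11]. Multichannel blind identification separates one unknown signal from several channels with no common zero [12]. Huang [13] develops this idea for compartment models, using rational multipliers and a zero count for finitely many observations. Our single-run argument has the same ingredients, with the stimulus switches serving as channels.

In this paper, we keep the neural model of CDCM and drop its assumption on the HRF. We make three contributions. First, under two rank conditions, we determine every DCM that can reproduce the BOLD responses of a given one. Second, we turn this description into necessary and sufficient conditions on the graph of the hypothesis. To our knowledge, these are the first such conditions for task DCM with unrestricted regional HRFs. Finally, we extend the criterion to nonlinear hemodynamics and to finitely many scans from one run.

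Section 2 gives a motivating example, and Section 3 specifies the model. Section 4 states the results, Section 5 applies them to published hypotheses, and Section 6 discusses their limits. Proofs are in Supplementary Material A.

## 2 Motivating Example

Consider the baseline simulation model of Fales et al [6, Section 5.2]. With $a=0.5e^{0.15}\approx0.58$, it has $B_1=0$ and

$$
A=\begin{bmatrix}-0.5e^{-0.1}&0.3\\0.4&-a\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&-0.2\\0&0\end{bmatrix},\qquad
C=\begin{bmatrix}0.7&0\\0&0\end{bmatrix}.
$$

Both regions have the canonical HRF $h$. No stimulus enters the equation $\dot z_2=0.4z_1-az_2$. Starting from rest, $z_2$ is therefore the same filtered copy of $z_1$ in every experiment.

Put $z_1'=z_1+z_2$ and $z_2'=z_2$. These states follow a DCM with the same $B_1$, $B_2$ and $C$, but with

$$
A'\approx\begin{bmatrix}-0.05&-0.23\\0.4&-0.98\end{bmatrix}.
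$$

Writing hats for Laplace transforms, $\hat z_1'=\hat z_1\,(s+a+0.4)/(s+a)$. Give region 1 the HRF with transform $\hat h(s)\,(s+a)/(s+a+0.4)$. This HRF is integrable, and its centroid is earlier than that of $h$ by $1/a-1/(a+0.4)\approx0.70$ s.

The two models have the same zero pattern and exactly the same mean BOLD signal under every design. Yet the connection from region 2 to region 1 is excitatory in one and inhibitory in the other. We want to know which hypotheses allow this.

## 3 Methods

### 3.1 Model Specification

For $d$ regions and $m$ stimuli, let

$$
\dot z(t)=\Big(A+\sum_{i=1}^m u_i(t)B_i\Big)z(t)+Cu(t),\qquad z(0)=0, \tag{1}
$$

$$
\mu_\ell(t)=\int_0^t h_\ell(\tau)\,z_\ell(t-\tau)\,d\tau,\qquad \mathbb E[y(t)]=\mu(t)+\beta. \tag{2}
$$

The neural parameters are $\theta=\{A,B_1,\dots,B_m,C\}$, and $c_i$ denotes the $i$th column of $C$. An *HRF* is any real function $h_\ell$ on $[0,\infty)$, not almost everywhere zero, such that $e^{-\sigma t}h_\ell(t)$ is integrable for some $\sigma$.

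Besides freeing the HRFs, this differs from CDCM in two ways. The network starts at rest, and we retain the convolution integral. The discrete convolution in CDCM, multiplied by the repetition time, is a Riemann sum for (2).

Let $\mathcal U\subseteq\{0,1\}^m$ be the set of experimental conditions that can be presented, and fix $\tau_0\ge0$. A *block design* is a finite sequence of blocks, each longer than $\tau_0$ and with a condition in $\mathcal U$, followed by rest. Until Section 4.4, we observe the mean response to every block design at all times. Since $\mu(0)=0$, the intercept $\beta$ is then known. We make one assumption on the *experimental design*:

**(A1)** $\mathcal U$ contains the rest condition $0$ and spans $\mathbb R^m$.

### 3.2 Transients of the Neural Signal

Define

$$
R(s)=(sI-A)^{-1},\qquad W=[C,B_1,\dots,B_m],\qquad X(s)=R(s)W.
$$

The columns of $W$ span the directions in which stimuli can push the state. Row $X_\ell$ lists the transients that these pushes produce in region $\ell$. The HRF multiplies all of them by the same function, so it leaves their ratios unchanged.

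To compare two models, mark the second with primes and put $G=\operatorname{diag}(g_1,\dots,g_d)$, where $g_\ell=\hat h_\ell/\hat h'_\ell$. Let $\mathcal Z\subseteq\mathbb R^{2d}$ be the span of the pairs $(z(t),z'(t))$ over all designs and times.

**Proposition 1.** *Assume (A1).*

*(a) $\mathcal Z$ contains every $(c_i,c_i')$ and is invariant under $A\oplus A'$ and every $B_i\oplus B_i'$.*

*(b) The models have the same mean response to every block design if and only if*

$$
R'C'=GRC\quad\text{and}\quad R'B_i'x'=GRB_ix\quad\text{for all } i \text{ and all }(x,x')\in\mathcal Z. \tag{3}
$$

## 4 Identifiability of Model Parameters

For invertible $T$, write $T\cdot\theta=\{TAT^{-1},TB_1T^{-1},\dots,TB_mT^{-1},TC\}$. This is the model followed by $Tz$. We call it a *rescaling* of $\theta$ if $T$ is diagonal.

**Definition 2.** A parameter $\theta'$ is *confounded* with $\theta$ if there are HRFs $h=(h_\ell)$ and $h'=(h'_\ell)$ such that $(\theta,h)$ and $(\theta',h')$ have the same mean response to every block design. We call $\theta$ *identifiable* if every confounded $\theta'$ is a rescaling of $\theta$. It is *locally identifiable* if this holds for all $\theta'$ in a neighborhood of $\theta$.

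No zero pattern is imposed on $\theta'$. Rescaling is unavoidable, because a regional gain can be moved into the HRF. It disappears if the HRFs are normalized to unit area.

### 4.1 The Set of Confounded Models

The next two assumptions concern the *parameters*:

**(A2)** The vectors $A^nc_i$, for $n\ge0$ and $1\le i\le m$, span $\mathbb R^d$.

**(A3)** No nonzero $x$ satisfies $B_iA^nx=0$ for all $i$ and all $n\ge0$.

Assumption (A2) says that the driving inputs excite every mode. Assumption (A3) says that every mode reaches a modulated connection. Define the subspaces

$$
L_\ell=\{v\in\mathbb R^d:\ v^\top X=gX_\ell\ \text{for some rational function } g\}.
$$

For $v\in L_\ell$, the combination $v^\top z$ is a fixed filtered copy of $z_\ell$. The coordinate vector $e_\ell$ always belongs to $L_\ell$.

**Theorem 3.** *Assume (A1)–(A3). Then $\theta'$ is confounded with $\theta$ if and only if $\theta'=T\cdot\theta$ for an invertible $T$ whose $\ell$th row lies in $L_\ell$ for every $\ell$. The HRFs of the two models are related by $TX=GX$.*

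In particular, the eigenvalues of $A+\sum_iu_iB_i$ never depend on the hemodynamic assumption. If $\dim L_\ell=1$, the activity and the HRF of region $\ell$ are determined up to scale, whatever happens elsewhere.

### 4.2 A Graphical Criterion

A *hypothesis* specifies which entries of $\theta$ are free and sets the others to zero. As usual in DCM, the diagonal of $A$ is free, and an entry of $B_i$ can be free only if the same entry of $A$ is. "Almost every" refers to Lebesgue measure on the free entries.

Call a column of $W$ with a free entry a *port*. The graph of the hypothesis has the regions and ports as vertices. It has an edge $j\to\ell$ when $A_{\ell j}$ is free and $j\ne\ell$, and an edge from port $w$ to $\ell$ when $W_{\ell w}$ is free.

A region is *driven* if its row of $C$ has a free entry. It is *targeted* if its row of $W$ has one. Thus a targeted region receives a driving input or a modulated connection, possibly a self-connection. We assume that every region can be reached from a driven region, since it is otherwise silent.

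A vertex *dominates* region $\ell$ if it lies on every path from a port to $\ell$. The dominators of $\ell$, which include $\ell$, occur in the same order on all such simple paths [14]. We call the first one the *gate* of $\ell$. The regions that share a gate form a *cluster*. The *depth* of a cluster is the length of a shortest path from a targeted region to its gate, or zero if the gate is a port.

**Theorem 4.** *Let region $\ell$ lie in a cluster $D$ with gate $k$ and depth $\rho$. For almost every $\theta$,*

$$
L_\ell=\operatorname{span}\{e_j:j\in D\}\ \oplus\ \operatorname{span}\{(A^\top)^ne_k:1\le n\le\rho\},
$$

*and $\dim L_\ell=|D|+\rho$.*

This count is of the kind studied for invariant zeros of structured linear systems [15], and we give a direct proof. The two summands describe two ambiguities. Regions behind a common bottleneck can be mixed, as in Section 2. Regions far from the stimuli can trade neural lag for hemodynamic lag.

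For example, if $\ell$ is not targeted, then $\dot z_\ell=e_\ell^\top Az$ in every condition. For $\delta>0$ with $1+\delta A_{\ell\ell}\neq0$, the change

$$
z_\ell'=z_\ell+\delta\dot z_\ell,\qquad T=I+\delta e_\ell e_\ell^\top A,\qquad \hat h_\ell'=\frac{\hat h_\ell}{1+\delta s} \tag{4}
$$

leaves every mean response unchanged. When (A3) holds generically, Theorems 3 and 4 show that the confounded models, modulo rescaling, form a family of dimension

$$
\sum_{\text{clusters }D}|D|\,\big(|D|+\rho(D)-1\big).
$$

Our main result uses three conditions on the *graph*:

**(G1)** Every region is targeted.

**(G2)** No port dominates two regions.

**(G3)** Every region sends a connection to another region or has a modulated self-connection.

**Theorem 5.** *Assume (A1). The following hold for almost every $\theta$ in the hypothesis.*

*(a) $\theta$ is locally identifiable if and only if (G1)–(G3) hold. If they fail, then for every choice of the true HRFs, there are models arbitrarily close to $\theta$ that reproduce all mean responses and are not rescalings.*

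*(b) Suppose every region has a path, possibly of length zero, to the source of a modulated connection. Then $\theta$ is identifiable if and only if (G1) and (G2) hold.*

*(c) Suppose the regions are strongly connected and at least one connection is modulated. Then $\theta$ is identifiable if and only if every region is targeted.*

Condition (G1) recalls the requirement of Gonçalves and Warnick [10] that each measured node be perturbed independently. Here the regions do not need separate inputs. Two stimuli suffice for any strongly connected network: one drives a single region, and the other modulates every self-connection.

The word "locally" cannot be removed from part (a). A counterexample follows the proof.

DCM is often used with a fixed hypothesis. Imposing that hypothesis on the competing model removes the second ambiguity.

**Corollary 6.** *Assume (A1) and the path condition of Theorem 5(b). For almost every $\theta$, each confounded $\theta'$ obeying the same hypothesis equals $T\cdot\theta$, where $T$ is block diagonal with respect to the clusters. In particular, $\theta$ is identifiable within its hypothesis if every cluster is a single region.*

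### 4.3 Nonlinear Hemodynamics

Now replace (2) by $\mu_\ell=\mathcal H_\ell[z_\ell]$ for unknown causal operators $\mathcal H_\ell$. Suppose that, for each $t_0$, the map $\mathcal H_\ell:C[0,t_0]\to C[0,t_0]$ is analytic near zero, and that its derivative at zero is convolution with an HRF. The Balloon model of standard DCM [3] is one such operator.

**Corollary 7.** *Assume (A1) and $\tau_0=0$. Suppose the stimuli are divided, in the same way in both models, into driving stimuli ($B_i=0$) and modulatory stimuli ($c_i=0$). If two models with nonlinear hemodynamics have the same mean response to every block design, then their neural parameters are confounded in the sense of Definition 2. Theorem 5(c) holds unchanged within this class.*

### 4.4 Identifiability from a Single Run

We return to (2) and consider one run with blocks $b=0,\dots,N$. Block $b$ starts at time $t^{(b)}$, with $t^{(0)}=0$, and has condition $\tilde u^{(b)}$. Following [6], put

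$$
\tilde A^{(b)}=A+\sum_i\tilde u_i^{(b)}B_i,\qquad \tilde c^{(b)}=C\tilde u^{(b)}.
$$

We observe $\mathbb E[y]$ only at scans spaced $r$ apart, and $\beta$ is unknown.

Let $\mathcal P_q$ consist of the nonzero polynomials of degree less than $q$, multiplied by $e^{-t}$. The union of these Laguerre spaces is dense in $L^2[0,\infty)$, and $\mathcal P_{16}$ contains the canonical HRF. To exclude aliasing, let $\Theta_r$ be the set of parameters for which all eigenvalues of all $\tilde A^{(b)}$ satisfy $|\operatorname{Im}\lambda|<\pi/r$. The design assumptions are:

**(A4)** The vectors $(1,\tilde u^{(b)})$ span $\mathbb R^{m+1}$, and block 0 contains a stimulus whose column of $C$ has a free entry.

**(A5)** Every block contains at least $2d+q+1$ scans.

The spanning condition in (A4) is the one Fales et al use for a known HRF. It can be met with $m+1$ blocks.

**Theorem 8.** *Fix a run satisfying (A4)–(A5) and a strongly connected hypothesis with a modulated connection.*

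*(a) Suppose every region is targeted, and fix $h_1,\dots,h_d\in\mathcal P_q$. For almost every $\theta\in\Theta_r$ in the hypothesis, the following holds. If $\theta'\in\Theta_r$, HRFs $h'_\ell\in\mathcal P_q$ and an intercept $\beta'$ give the same mean at every scan, then $\beta'=\beta$, $G$ is constant, and $\theta'=G\cdot\theta$.*

*(b) Suppose some region is not targeted and $q\ge16$. Then this conclusion fails for almost every $\theta\in\Theta_r$ in the hypothesis, even if all true HRFs are canonical.*

The proof of (a) has three steps. The scans determine the mean curve in each block. The curves determine the neural eigenvalues, after which the switching transients force each $g_\ell$ to be a polynomial. Finally, the activity of a targeted region has a corner at some switch, and this forces $g_\ell$ to be constant.

## 5 Applications

We apply the criterion to three settings studied by Fales et al [6].

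### 5.1 The Two-Region Simulation

In Section 2, region 2 is not targeted, and the two regions form one cluster. The second simulation setting in [6] adds the self-modulation $(B_2)_{22}=0.05$. Then $W$ has rank two, so $L_\ell=\mathbb Re_\ell$ for both regions. Assumptions (A2) and (A3) hold because $A_{21}\ne0$. By Theorem 3, this single added entry makes the model identifiable under arbitrary HRFs.

### 5.2 Attention to Visual Motion

The usual hypothesis [16] has reciprocal connections between visual areas V1 and V5, and between V5 and the superior parietal cortex (SPC). Number these regions 1, 2 and 3. Visual stimulation drives V1, while motion and attention modulate connections into V5. Thus SPC is not targeted, and the clusters are $\{\mathrm{V1}\}$ and $\{\mathrm{V5},\mathrm{SPC}\}$.

Replacing $z_2$ by $z_2+\gamma z_3$ gives a confounded model with

$$
A'_{13}=-\gamma A_{12},\qquad A'_{23}=A_{23}+\gamma(A_{33}-A_{22})-\gamma^2A_{32}.
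$$

A direct connection from SPC to V1, of either sign, is therefore indistinguishable from a change in the HRF of V5. Conversely, requiring $A'_{13}=A'_{31}=0$ generically forces $T$ to be diagonal. The weight from SPC to V5, on which [6] reports a difference between CDCM and standard DCM, is identified only through assumed zeros or assumed hemodynamics.

### 5.3 The Human Connectome Project Social Cognition Task

Here V5 and the posterior superior temporal sulcus (pSTS) are reciprocally connected. One stimulus drives both regions, and a second modulates all connections. Theorem 5(c) and Corollary 7 apply. With $q=16$, Assumption (A5) asks for 21 scans per block, about 15 s at the study's repetition time.

CDCM and standard DCM give opposite signs for the driving input to pSTS [6]. Once the pSTS HRF is taken to have positive area, this sign is generically identifiable in the sense of Definition 2. The hypothesis therefore has no exact ambiguity of the kind in Section 2.

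## 6 Discussion

For strongly connected, modulated networks, a hemodynamic model is generically unnecessary for identification exactly when the stimuli act directly on every region. This can be checked from the hypothesis before data are collected. The effects must be present in the true system, since freeing a parameter whose true value is zero does not help.

Our results concern error-free means from a network initially at rest. A small direct effect, such as the one in Section 5.1, may give identifiability with poor precision. The single-run theorem uses a finite-dimensional HRF space, and we do not claim that its scan count is minimal.

Two questions remain. One is global identifiability when some regions cannot reach a modulated connection. The other is an exact criterion within a fixed hypothesis, where Corollary 6 reduces the problem to mixing inside clusters.

## References

1. Handwerker DA, Ollinger JM, D'Esposito M. Variation of BOLD hemodynamic responses across subjects and brain regions and their effects on statistical analyses. NeuroImage. 2004;21:1639–1651.
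2. David O, Guillemain I, Saillet S, et al. Identifying neural drivers with functional MRI: an electrophysiological validation. PLoS Biol. 2008;6:e315.
3. Friston KJ, Harrison L, Penny W. Dynamic causal modelling. NeuroImage. 2003;19:1273–1302.
4. Havlicek M, Roebroeck A, Friston KJ, Gardumi A, Ivanov D, Uludag K. On the importance of modeling fMRI transients when estimating effective connectivity. NeuroImage. 2017;155:217–233.
5. Arand C, Scheller E, Seeber B, Timmer J, Klöppel S, Schelter B. Assessing parameter identifiability for dynamic causal modeling of fMRI data. Front Neurosci. 2015;9:43.
6. Fales KR, Song H, Lazar NA. An MCMC-based method for dynamic causal modeling of effective connectivity in functional MRI. arXiv:2605.14056; 2026.
7. Bae S, Oprescu M, Park DK, Yoo S, Cha J. Latent-space causal discovery from indirect neuroimaging observations. arXiv:2602.09034; 2026.
8. D'Alessandro P, Isidori A, Ruberti A. Realization and structure theory of bilinear dynamical systems. SIAM J Control. 1974;12:517–535.
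9. Sontag ED, Wang Y, Megretski A. Input classes for identifiability of bilinear systems. IEEE Trans Autom Control. 2009;54:195–207.
10. Gonçalves J, Warnick S. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. IEEE Trans Autom Control. 2008;53:1670–1674.
11. Hendrickx JM, Gevers M, Bazanella AS. Identifiability of dynamical networks with partial node measurements. IEEE Trans Autom Control. 2019;64:2240–2253.
12. Xu G, Liu H, Tong L, Kailath T. A least-squares approach to blind channel identification. IEEE Trans Signal Process. 1995;43:2982–2993.
13. Huang HH. Identification and curvature bias for shared inputs in multichannel dynamical models. arXiv:2610.33642; 2026.
14. Lengauer T, Tarjan RE. A fast algorithm for finding dominators in a flowgraph. ACM Trans Program Lang Syst. 1979;1:121–141.
15. van der Woude J, Commault C, Dion JM. Zero orders and dimensions of some invariant subspaces in linear structured systems. Math Control Signals Syst. 2003;16:225–237.
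16. Penny WD, Stephan KE, Mechelli A, Friston KJ. Comparing dynamic causal models. NeuroImage. 2004;22:1157–1172.
17. Lin CT. Structural controllability. IEEE Trans Autom Control. 1974;19:201–208.
18. Sontag ED. Mathematical Control Theory. 2nd ed. Springer; 1998.

# Supplementary Materials

## A Detailed Proofs

A rational function is *proper* if it is bounded at infinity, and *strictly proper* if it vanishes there. A pair $(A,C)$ is *controllable* if it satisfies (A2). We use two consequences of (A2) throughout:

- If $v^\top X=0$ for a constant vector $v$, then $v=0$.
- If $T\cdot\theta=\bar T\cdot\theta$, then $T=\bar T$, because $TA^nC=\bar TA^nC$ for all $n$.

### A.1 Proof of Proposition 1

Fix a sequence of conditions, and let $\tau$ be the time at which its last block ends. On a right half-plane that does not depend on the design,

$$
\hat z(s)=R(s)\int_0^\tau e^{-st}\sum_iu_i(t)\{B_iz(t)+c_i\}\,dt. \tag{5}
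$$

The two means agree exactly when $\hat z'=G\hat z$. Both (5) and $z(\tau)$ are entire functions of the block lengths. Allowing all nonnegative lengths therefore changes neither $\mathcal Z$ nor whether the means agree for all designs. Every reached pair is then a terminal pair $(z(\tau),z'(\tau))$.

Append a block with condition $u\in\mathcal U$ and length $\epsilon$. The derivative of the terminal pair at $\epsilon=0$ lies in $\mathcal Z$. Its first component is

$$
Az(\tau)+\sum_iu_i\{B_iz(\tau)+c_i\},
$$

and its second is the primed analogue. Taking $u=0$ gives invariance under $A\oplus A'$. Taking $\tau=0$ and using (A1) gives $(c_i,c_i')\in\mathcal Z$. Subtracting these terms and using (A1) again gives invariance under $B_i\oplus B_i'$. This proves (a).

If the means agree, differentiate $\hat z'=G\hat z$ in the same way. By (5) and (A1),

$$
R'\{B_i'z'(\tau)+c_i'\}=GR\{B_iz(\tau)+c_i\}\quad\text{for all }i.
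$$

The case $\tau=0$ gives the first identity in (3), and subtraction gives the second. Conversely, (3) and (5) imply $\hat z'=G\hat z$. ∎

### A.2 Proof of Theorem 3

**Lemma S1.** *For every nonzero real rational function $g$, there are HRFs with $\hat h=g\hat h'$. If $1/g$ is proper, $h$ can be prescribed arbitrarily.*

**Proof.** Write $g=P/P'$ with polynomials $P$ and $P'$. Let $\varphi\ne0$ be smooth with compact support in $(0,\infty)$, and take $h=P(\partial)\varphi$ and $h'=P'(\partial)\varphi$, where $\partial=d/dt$. If $1/g$ is proper, it is a constant plus the transform of an exponential polynomial. Hence $\hat h/g$ is the transform of an HRF whenever $\hat h$ is. ∎

Suppose $\theta'$ is confounded with $\theta$. We adapt the uniqueness argument for minimal realizations [8]. If $(x,0)\in\mathcal Z$, then $(A^nx,0)\in\mathcal Z$ for all $n$. By (3), $GRB_iA^nx=0$. Since $GR$ is invertible, (A3) gives $x=0$.

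The projection of $\mathcal Z$ onto its second factor is thus injective, so $\dim\mathcal Z\le d$. The projection onto the first factor is surjective by Proposition 1(a) and (A2). Both are therefore bijective, and $\mathcal Z$ is the graph of an invertible matrix $T$.

Proposition 1(a) now gives $\theta'=T\cdot\theta$, and (3) becomes $TX=GX$. Since $X_\ell\neq0$, each $g_\ell$ is rational, and row $\ell$ of $T$ lies in $L_\ell$.

Conversely, suppose $T$ is invertible and $TX=GX$ with $G$ rational and diagonal. By (A2), no $g_\ell$ is zero. For $\theta'=T\cdot\theta$, equation (5) gives $\hat z'=T\hat z=G\hat z$. Lemma S1 supplies the HRFs. This direction does not use (A3). ∎

### A.3 Proof of Theorem 4

Let $V$ be the set of regions. Discard the columns of $W$ that are not ports, and put $\Pi(s)=[sI-A,\ W]$. Its columns are indexed by the vertices. For $S\subseteq V$, let $\bar S$ be the union of $S$ and its parents.

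**Lemma S2.** *Let $Q\subseteq V$ and let $K$ be a set of vertices. Suppose $|\bar S\cap K|>|S|$ for every nonempty $S\subseteq Q$. Then, for almost every $\theta$, the submatrix $\Pi_{Q,K}(s)$ has full row rank at every $s\in\mathbb C$.*

**Proof.** Let the $\nu$ free entries take complex values, and fix $S$. The pairs $(s,\eta)$, where $\eta$ has support exactly $S$ and is taken up to scale, form a variety of dimension $|S|$.

For each pair, $\eta^\top\Pi_{Q,K}(s)=0$ imposes a nonconstant affine equation on the free entries of every column in $\bar S\cap K$. Different columns have different free entries. The solutions $(s,\eta,\theta)$ therefore form a set of dimension at most $|S|+\nu-|\bar S\cap K|<\nu$. Its projection lies in a proper algebraic subset of $\mathbb C^\nu$, whose real points have measure zero. There are finitely many $S$. ∎

Take $Q=V$, and let $K$ consist of the regions and some ports from which all regions can be reached. The lemma says that no left eigenvector of $A$ annihilates all those ports, which is equivalent to controllability. This is a case of Lin's theorem [17]. In particular, (A2) holds almost everywhere. By transposition, so does (A3) under the path condition of Theorem 5(b).

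Now fix the cluster $D$, and put $D^\circ=D\setminus\{k\}$. The set $D$ consists of all regions dominated by $k$, and no other vertex dominates $k$. Every parent of a region in $D^\circ$ lies in $D\cup\{k\}$, since any other parent can be reached without passing through $k$.

**Step (i): the stated vectors lie in $L_\ell$.** If $k$ is a port, let $X_k$ denote the unit row of that port. The rows $D^\circ$ of $(sI-A)X=W$ read

$$
(sI-A_{D^\circ D^\circ})X_{D^\circ}=wX_k
$$

for a constant column $w$. Hence every $X_j$ with $j\in D$ is a proper rational multiple of $X_k$, and it is nonzero by (A2). Thus $v\in L_\ell$ exactly when $v^\top X$ is a rational multiple of $X_k$.

If $k$ is a region, then $e_k^\top A^nW=0$ for $n<\rho$. Also $e_k^\top A^\rho W\ne0$ almost everywhere, because a shortest path contributes a monomial. The identity $AR=sR-I$ gives

$$
e_k^\top A^nX=s^nX_k,\qquad 1\le n\le\rho.
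$$

The multipliers $s,\dots,s^\rho$ are linearly independent modulo proper functions. The stated sum is therefore direct, has dimension $|D|+\rho$, and lies in $L_\ell$.

**Step (ii): a rank condition.** Let $Q=V\setminus D^\circ$, and let $K$ consist of all vertices outside $D\cup\{k\}$. We check the hypothesis of Lemma S2 for nonempty $S\subseteq Q$.

If $k\notin S$, then $S\subseteq K$. Some path from a port to $S$ avoids $k$, and hence avoids $D$. It enters $S$ from a vertex of $K\setminus S$, so $|\bar S\cap K|>|S|$.

If $k\in S$, then $|S\cap K|=|S|-1$. Every simple path from a port to $k$ stays in $K$ until its last vertex, so it first enters $S$ from $K\setminus S$. If $S$ had only one parent there, that parent would dominate $k$. So it has at least two, and again $|\bar S\cap K|>|S|$.

**Step (iii): there are no other vectors.** Let $v^\top X=gX_k$. If $k$ is a region, $X_k$ has exact order $s^{-\rho-1}$ at infinity, so $g=O(s^\rho)$. After subtracting from $v$ a combination of the vectors $(A^\top)^ne_k$, we may assume that $g$ is proper.

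Put $\eta^\top=(v-ge_k)^\top R$ if $k$ is a region, and $\eta^\top=v^\top R$ if $k$ is a port. In both cases $\eta$ is strictly proper. The rows $D^\circ$ of $\Pi$ vanish on the columns $K$, so

$$
\eta_Q(s)^\top\Pi_{Q,K}(s)=[\,v_{V\setminus D}^\top,\ 0\,].
$$

The right side is constant. At a pole of $\eta_Q$, its leading Laurent coefficient would be a nonzero left null vector of $\Pi_{Q,K}$, contrary to Step (ii). Thus $\eta_Q$ has no poles and vanishes at infinity. It is zero, and $v$ is supported on $D$. ∎

### A.4 Proof of Theorem 5

We first check that (G1) and (G2) hold exactly when every cluster is a single region of depth zero. A targeted region has itself or a port as its gate, so (G1) and (G2) imply this property. Conversely, a region forming a cluster of depth zero is either its own targeted gate or has its gate port as its only parent. It is targeted in both cases, and no port can dominate two regions.

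By Theorem 4, (G1) and (G2) are therefore equivalent, almost everywhere, to

$$
L_\ell=\mathbb Re_\ell\quad\text{for all }\ell. \tag{6}
$$

**Necessity in (a).** If (6) fails, take $v\in L_\ell\setminus\mathbb Re_\ell$, with $v^\top X=fX_\ell$. For small $\epsilon\ne0$, the matrix $T=I+\epsilon e_\ell v^\top$ is invertible and not diagonal. Hence $T\cdot\theta$ is not a rescaling. Its only nontrivial multiplier is $g_\ell=1+\epsilon f$, and $1/g_\ell$ is proper.

If (G3) fails at $\ell$, replace $A_{\ell\ell}$ by $A_{\ell\ell}+\epsilon$. This is not a rescaling, since it changes a diagonal entry. The other regions are unaffected, and $\hat z_\ell$ is multiplied by $(s-A_{\ell\ell})/(s-A_{\ell\ell}-\epsilon)$.

In both cases, Lemma S1 gives matching HRFs for every choice of the true ones.

**Parts (b) and (c).** Under the path condition, (A3) holds almost everywhere, so Theorem 3 and (6) give (b). In (c), there are at least two ports and each reaches every region. Both (G2) and the path condition are then automatic.

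**Sufficiency in (a).** We may assume (A2), (6), that all free entries are nonzero, and that $A$ has distinct eigenvalues. Let $\theta'$ be confounded with $\theta$ and sufficiently close to it.

Choose a basis of $\mathbb R^d$ from the vectors $A^nc_i$, and let $T_0$ map it to the corresponding vectors $A'^nc_i'$. Then $T_0$ is close to $I$, and its graph lies in $\mathcal Z$. By (3),

$$
Y:=R'\,[C',B_1'T_0,\dots,B_m'T_0]=GX.
$$

Expand in partial fractions:

$$
X=\sum_\lambda\frac{p_\lambda\omega_\lambda}{s-\lambda},\qquad Y=\sum_\lambda\frac{p'_\lambda\omega'_\lambda}{s-\lambda'}.
$$

Here $p_\lambda$ is a right eigenvector of $A$, and the row $\omega_\lambda$ is nonzero by (A2). Each primed quantity can be taken close to its unprimed counterpart.

Write $X_j$ as a rational multiple of a polynomial row $\gamma_j$ whose entries have no common zero. Then $Y_j$ is also a rational multiple of $\gamma_j$. Whenever $(p_\lambda)_j\ne0$, taking residues gives

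$$
\omega_\lambda\parallel\gamma_j(\lambda),\qquad \omega'_\lambda\parallel\gamma_j(\lambda'). \tag{7}
$$

We show that $\lambda'=\lambda$ in two cases.

*Case 1: $p_\lambda$ has two nonzero entries $j$ and $\ell$.* By (6), $\gamma_j(s)$ and $\gamma_\ell(s)$ are parallel for only finitely many $s$. By (7), both $\lambda$ and $\lambda'$ belong to this set, which depends only on $\theta$. Closeness gives $\lambda'=\lambda$.

*Case 2: $p_\lambda=e_\ell$.* Then $\lambda$ and $\lambda'$ are real, and $\ell$ sends no connection to another region. By (G3), $B_ie_\ell\neq0$ for some $i$. Applying $A\oplus A'-\lambda I$ to $(e_\ell,T_0e_\ell)$ shows that $(0,(A'-\lambda I)T_0e_\ell)\in\mathcal Z$.

The spectral projector of $A'$ at $\lambda'$ is a polynomial in $A'$. Applying it gives $(0,(\lambda'-\lambda)\alpha p'_\lambda)\in\mathcal Z$, with $\alpha$ close to one. By (3), $(\lambda'-\lambda)B_i'p'_\lambda=0$. Since $B_i'p_\lambda'$ is close to $B_ie_\ell$, again $\lambda'=\lambda$.

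Now (7) gives $\omega'_\lambda\parallel\omega_\lambda$ for every $\lambda$. Hence $Y=TX$ for a constant matrix $T$, which is real by (A2). From $TX=GX$ and (6), $T$ is diagonal and $G=T$. Thus $z'=Tz$ under every design, and Proposition 1(a) gives $\theta'=T\cdot\theta$. ∎

**Remark (local but not global identifiability).** Take two separate reciprocal pairs $\{1,2\}$ and $\{3,4\}$, with no modulation and with two stimuli that each drive all four regions. Conditions (G1)–(G3) hold. Each row of $RC$ is a rational multiple of a linear polynomial row $n_\ell(s)$, whose leading coefficient is row $\ell$ of $C$.

Let $M$ have rows $n_1$ and $n_3$. Its adjugate is $M_1s+M_0$, with $M_1$ generically invertible, and

$$
M/\det M=(sI+M_1^{-1}M_0)^{-1}M_1^{-1}.
$$

This is the transfer matrix of a DCM on $\{1,3\}$. The same construction applies to $\{2,4\}$. By Lemma S1, the resulting model is confounded with the original. It has no connection between regions 1 and 2, so it is not a rescaling.

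### A.5 Proofs of Corollaries 6 and 7

**Proof of Corollary 6.** By Theorem 3, $\theta'=T\cdot\theta$. Let $v^\top$ be row $\ell$ of $T$, where $\ell\in D$. If $\rho=0$, Theorem 4 already shows that $v$ is supported on $D$.

Otherwise, $\ell$ is at distance at least $\rho$ from every targeted region. Since $\theta'$ obeys the hypothesis, $e_\ell^\top A'^nW'=0$ for $n<\rho$. The matrices $W'$ and $TW$ have the same column space, so $v^\top A^nW=0$ for $n<\rho$. Hence $v^\top X=O(s^{-\rho-1})$ is a proper multiple of $X_k$. Step (iii) of Section A.3 shows that $v$ is supported on $D$. ∎

**Proof of Corollary 7.** Fix $t_0$. The Volterra series of (1) converges for every bounded input, so $u\mapsto z[u]$ is analytic from $L^\infty[0,t_0]$ to $C[0,t_0]$. Because (1) is affine in $u$, weak-* convergence of a bounded sequence of inputs implies uniform convergence of the trajectories [18, Section 2.8].

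By rapid switching, every input with values in the convex hull of $\mathcal U$ is a weak-* limit of block designs. The two means therefore agree for all sufficiently small inputs of this kind. By (A1), these inputs contain a nonempty open subset of every ball about zero. By analyticity, the means agree on a whole ball.

Multiplying the driving components of $u$ by $\epsilon$ multiplies both $z$ and $z'$ by $\epsilon$. Differentiating the means at $\epsilon=0$ gives $h_\ell*z_\ell[u]=h'_\ell*z'_\ell[u]$ for small $u$. Analyticity extends this to all $u$, and $t_0$ was arbitrary. Thus $\theta'$ is confounded with $\theta$, which also gives sufficiency in Theorem 5(c).

For necessity, suppose $\ell$ is not targeted and use the matrix $T$ in (4). It preserves the division of the stimuli. We have $z_\ell=\kappa_\delta*z_\ell'$ with $\kappa_\delta(t)=\delta^{-1}e^{-t/\delta}$. The operator $\mathcal H_\ell'[x]=\mathcal H_\ell[\kappa_\delta*x]$ is admissible and reproduces every mean. ∎

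### A.6 Proof of Theorem 8

Write $z^{(b)}=z(t^{(b)})$ and $R_b=(sI-\tilde A^{(b)})^{-1}$. Let $F_b$ be the Laplace transform of the trajectory obtained by continuing block $b$ forever. Then

$$
F_b=e^{-st^{(b)}}R_b\big(z^{(b)}+\tilde c^{(b)}/s\big)+\text{an entire function}. \tag{8}
$$

Put $J_0=F_0=R_0\tilde c^{(0)}/s$. For $b\ge1$, define the switching transient

$$
J_b=e^{st^{(b)}}(F_b-F_{b-1})=R_b\big(z^{(b)}+\tilde c^{(b)}/s\big)-R_{b-1}\big(z^{(b)}+\tilde c^{(b-1)}/s\big). \tag{9}
$$

At infinity, $J_b=\Delta_bs^{-2}+O(s^{-3})$, where $\Delta_b$ is the jump of $\dot z$ at $t^{(b)}$ and $\Delta_0=\tilde c^{(0)}$. Write $\hat h_\ell=P_\ell(s)/(s+1)^q$ with $P_\ell$ a polynomial. Let $\Sigma$ consist of zero and the eigenvalues of all $\tilde A^{(b)}$.

**Lemma S3.** *Under the assumptions of Theorem 8(a), the following hold for almost every $\theta$.*

*(i) Each $\tilde A^{(b)}$ has distinct eigenvalues, none of which is a root of any $sP_\ell(s)$, and the pair $(\tilde A^{(b)},\dot z(t^{(b)}+))$ is controllable. Every entry of $F_b$ has a pole at each of these eigenvalues, and every entry of $F_0$ has a pole at zero.*

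*(ii) For each $\ell$, the $\ell$th entries of $J_0,\dots,J_N$ have no common zero outside $\Sigma$.*

*(iii) For each $\ell$, some $\Delta_b$ has a nonzero $\ell$th entry.*

**Proof.** By (A4), choose a free entry $C_{ki}$ with $\tilde u_i^{(0)}=1$. As a test parameter, set this entry to one, set all other entries of $C$ and all modulations to zero, and take $A$ generic. By strong connectivity and Lemma S2, $(A,e_k)$ and every $(A^\top,e_\ell)$ are controllable.

*Part (i).* The eigenvalue conditions hold generically because the diagonal of $A$ is free. Let $p_\lambda$ and $\psi_\lambda$ be dual right and left eigenvectors of $\tilde A^{(b)}$. By (8), the residue of $F_b$ at $\lambda$ is

$$
e^{-\lambda t^{(b)}}\lambda^{-1}\,p_\lambda\,\psi_\lambda^\top\dot z(t^{(b)}+).
$$

It suffices that $(\tilde A^{(b)},\dot z(t^{(b)}+))$ and every $(\tilde A^{(b)\top},e_\ell)$ be controllable, and that $\operatorname{adj}(\tilde A^{(0)})\tilde c^{(0)}$ have no zero entry. Each condition is the nonvanishing of an entire function of $\theta$, so one example is enough.

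At the test parameter, with $\tilde u^{(-1)}=0$,

$$
\psi_\lambda^\top\dot z(t^{(b)}+)=(\psi_\lambda^\top e_k)\sum_{j=0}^b\big(\tilde u_i^{(j)}-\tilde u_i^{(j-1)}\big)e^{\lambda(t^{(b)}-t^{(j)})}.
$$

The sum is a nonzero entire function of $\lambda$. Also, $e_\ell^\top(A+\alpha I)^{-1}e_k$ is a nonzero rational function of $\alpha$. Replacing $A$ by $A+\alpha I$ therefore gives an example for all but countably many real $\alpha$.

*Parts (ii) and (iii).* We vary $\theta$ along rays $\kappa\theta$, $\kappa>0$. For $b\ge1$, the state $z^{(b)}(\kappa\theta)$ is entire in $\kappa$ and vanishes at $\kappa=0$. Its Taylor coefficients are polynomials in $\theta$. At the test parameter, the coefficient of $\kappa^{n+1}$ is

$$
\frac{A^ne_k}{n!}\int_0^{t^{(b)}}(t^{(b)}-t)^nu_i(t)\,dt,
$$

and the integral is positive. The coefficients of $\kappa,\dots,\kappa^d$ are thus independent there, and hence for almost every $\theta$. For such $\theta$:

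$(*)$ A nonzero complex affine function vanishes at $z^{(b)}(\kappa\theta)$ for at most countably many $\kappa$.

Fix a $\theta$ with this property that also satisfies (i), has nonzero free entries, and meets the rank conditions of Section A.3. Regard (9) as an affine function $J_b(s;x)$ of $x=z^{(b)}$. Replacing $(\theta,s)$ by $(\kappa\theta,\kappa s)$ multiplies this function, and also $J_0$, by $1/\kappa$.

Let $s_0\notin\Sigma$ be one of the finitely many zeros of $e_\ell^\top J_0$. Suppose $e_\ell^\top J_b(s_0;\cdot)$ were identically zero for every $b\ge1$. Then $\eta^\top=e_\ell^\top R_b(s_0)$ would not depend on $b$, and

$$
\eta^\top(s_0I-\tilde A^{(b)})=e_\ell^\top,\qquad \eta^\top\tilde c^{(b)}=0\quad\text{for all }b.
$$

By (A4), this gives $\eta^\top(s_0I-A)=e_\ell^\top$ and $\eta^\top W=0$. Here $\ell$ is its own gate and forms its own cluster. By Step (ii) of Section A.3, $\Pi(s_0)$ has full row rank after column $\ell$ is deleted. This is a contradiction. Hence $(*)$ gives (ii) at $\kappa\theta$ for all but countably many $\kappa$.

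For $b\ge1$, the jump $e_\ell^\top\Delta_b$ is also an affine function of $z^{(b)}$, and this function is multiplied by $\kappa$ along the ray. If all these functions and $e_\ell^\top\tilde c^{(0)}$ were zero, (A4) would give $e_\ell^\top W=0$. This contradicts (G1), so (iii) also holds for all but countably many $\kappa$.

The set where (iii) fails is closed. The set where (ii) fails is the projection of a locally closed set of pairs $(\theta,s)$, so it is $\sigma$-compact. Both are measurable, and Fubini's theorem shows that they have measure zero. ∎

We now prove part (a) for $\theta$ as in Lemma S3.

**Step (i): from scans to curves.** Let $\chi_b$ and $\chi_b'$ be the characteristic polynomials of $\tilde A^{(b)}$ and $\tilde A'^{(b)}$. Continue block $b$ forever in both models. For $t>t^{(b)}$, the difference of the means, including intercepts, is annihilated by

$$
\partial(\partial+1)^q\chi_b(\partial)\chi'_b(\partial).
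$$

This operator has order $2d+q+1$. Its roots lie in the strip $|\operatorname{Im}\lambda|<\pi/r$, on which $\lambda\mapsto e^{r\lambda}$ is injective. By the confluent Vandermonde determinant, a solution that vanishes at $2d+q+1$ consecutive scans is identically zero.

By (A5), this applies to every block. Setting $t=0$ gives $\beta'=\beta$. The continued responses then agree on all of $[0,\infty)$, so

$$
F_b'=GF_b,\qquad J_b'=GJ_b,\qquad g_\ell=P_\ell/P_\ell'.
$$

**Step (ii): each $g_\ell$ is a polynomial.** By Lemma S3(i), $g_\ell$ does not vanish at an eigenvalue of $\tilde A^{(b)}$. Hence $F_b'$ has poles at these $d$ distinct nonzero numbers. By (8), they are exactly the eigenvalues of $\tilde A'^{(b)}$.

All poles of $F_b'$ are therefore simple and lie in $\Sigma$. Each point of $\Sigma$ is a pole of some $e_\ell^\top F_b$, so $g_\ell$ cannot have a pole there. A pole of $g_\ell$ outside $\Sigma$ would be a common zero of the functions $e_\ell^\top J_b$, which Lemma S3(ii) excludes.

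**Step (iii): each $g_\ell$ is constant.** By Lemma S3(iii), some $e_\ell^\top J_b$ has exact order $s^{-2}$ at infinity. Since $J_b'=O(s^{-2})$, the polynomial $g_\ell$ is a nonzero constant.

Replace $\theta'$ by $G^{-1}\cdot\theta'$, so that $z'=z$. Within block $b$,

$$
\ddot z=\tilde A^{(b)}\dot z=\tilde A'^{(b)}\dot z,
$$

and the values of $\dot z$ span $\mathbb R^d$ by Lemma S3(i). Thus $\tilde A'^{(b)}=\tilde A^{(b)}$, and then $\tilde c'^{(b)}=\tilde c^{(b)}$. As in [6], the spanning condition in (A4) gives $\theta'=\theta$. This proves (a).

For part (b), the canonical HRF has transform

$$
\hat h(s)=\frac{(s+1)^{10}-1/6}{(s+1)^{16}}.
$$

It vanishes at $s=-1/\delta$, where $\delta=(1+6^{-1/10})^{-1}\approx0.54$ s. Hence $\hat h/(1+\delta s)$ is the transform of an element of $\mathcal P_{16}$.

Apply (4) with this $\delta$ to a region $\ell$ that is not targeted. For almost every $\theta$, the matrix $T$ is invertible. It is not diagonal, because $\ell$ receives a connection from another region. The model $T\cdot\theta$ has the same eigenvalues in every block, so it lies in $\Theta_r$. It reproduces every scan and is not a rescaling. ∎
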